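# The rank threshold of blind quantum tomography with local control and an unknown detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind tomography reconstructs a quantum state with an uncalibrated measurement device. Roth, Wilkens, Hangleiter and Eisert showed that low rank makes this possible for measurement models with a restricted isometry property. We determine exactly how far low rank reaches in a physical model without that property. There are $l\ge2$ subsystems of dimension $q\ge3$, and local unitaries are exact. The detector is a fixed, unknown POVM, of which we assume only that one gain factor is positive. We prove that a semidefinite program stably recovers every state of rank at most $q-2$. At rank $q-1$, we construct two states that no method can distinguish, even with almost ideal detectors. From exact data, the same program estimates the gain with a relative error of at most twice the weight of the state outside its leading eigenvector, independently of the system size. For exact data and rank $r\le q-2$, we also construct $[2(r+2)^2]^l\,d$ or fewer product observables that suffice for recovery, where $d=q^l$.

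## 1 Introduction

A detector is calibrated with known states, and states are characterized with a calibrated detector. Roth, Wilkens, Hangleiter and Eisert [1] proposed to escape this circularity by assuming that the state has low rank. They consider data
$$y=\mathcal A(\xi\otimes\rho),\tag{1}$$
where $\mathcal A$ is a known linear map, $\rho$ is a $d$-dimensional state of rank $r$, and $\xi$ is an $s$-sparse vector of $n$ calibration parameters. Their guarantee requires a restricted isometry property (RIP). They establish it for $O(s\log n+srd)$ Gaussian observables and leave guarantees for realistic measurements open. A later trapped-ion experiment [2] raised the question of how many calibration errors, and of which kinds, can be recovered together.

In this work, we let the entire detector be unknown. Its errors may be coherent and correlated across all subsystems, and they need not be sparse. We trust only unitaries on individual subsystems, such as qudits or modules of a few qubits. In this setting, we find the largest rank up to which every state can be recovered.

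### 1.1 Provable blind tomography via trace minimization

Consider $l\ge2$ subsystems of dimension $q\ge3$. Randomizing the readout turns any detector into one that multiplies each correlation function by an unknown gain. All correlations involving every subsystem share the same gain. We call these the *full-weight* correlations and assume that their gain is positive.

Our main result is that **every state of rank at most $r$ can be recovered if and only if $r\le q-2$.** The threshold does not depend on $l$. It is attained by finding the positive semidefinite matrix of least trace with the measured full-weight correlations. The error is linear in the data error, with a constant polynomial in $d$.

For exact data we prove three further results.

- The optimal value of the program estimates the gain for any state, with an error bound independent of $l$. This also holds for qubits.
- For fixed $r$ and $\epsilon>0$, and a sufficiently large constant $q$, an explicit set of at most $d^{1+\epsilon}$ product observables suffices.
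- If the detector is a single unknown effect with a nonzero full-weight part, and no sign is known, the threshold becomes $r<q/2$.

The proofs rest on a fact from matrix analysis. Given $k$ Hermitian matrices on $\mathbb C^k$, there is an orthonormal basis whose $i$th vector attains the mean eigenvalue of the $i$th matrix. Allowing different matrices lets us apply this fact one subsystem at a time.

### 1.2 Related work

The closest result on unknown detectors is due to Jayakumar et al. [3]. With exact *global* unitaries, they determine the state and the readout noise up to one gauge parameter, which prior information such as purity can fix. With local control, there is a parameter for every nonempty set of subsystems, as in Pauli noise learning [4]. Robust shadow estimation [5] and twirled readout mitigation [6] measure these parameters on a trusted reference state. We use their randomization but no reference state.

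Work on Werner states [7, 8] shows, in different language, that for $q\ge3$ no nonzero matrix of rank at most two has vanishing full-weight correlations. This already implies uniqueness for pure states. Arguments based only on the rank of a difference cannot go beyond $r<q/2$, and they do not supply a convex algorithm. For qubits, states without full-weight correlations are studied in Ref. [9], and reconstruction from odd-weight correlations in Ref. [10].

Trace minimization [11] and its analysis through negative eigenvalues [12, 13] are standard. For equal matrices, our basis lemma is the classical zero-diagonal theorem [14]. We do not know a source for the version with different matrices. Its proof borrows the Bloch-sphere argument for the Toeplitz–Hausdorff theorem [15] and the idea of contracting towards a centre from Ref. [16]. The induction over subsystems follows the pattern of Refs. [17, 18]. Polynomial constructions of deterministic measurements appear in Ref. [19].

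Section 2 describes the measurement setting, and Section 3 defines the problem. Section 4 gives the impossibility result and the algorithm. Section 5 states the guarantees. The proofs of the theorems are in the appendices.

## 2 Quantum state tomography with an unknown detector

The Hilbert space is $(\mathbb C^q)^{\otimes l}$, with $d=q^l$, and we call its factors *sites*. The detector is an unknown POVM $\{E_x\}$ with outcomes $x\in\{0,\dots,q-1\}^l$. It is the same in every run, and ideally $E_x=|x\rangle\langle x|$. We can sample from
$$p(x|U)=\operatorname{Tr}(E_xU\rho U^\dagger),\qquad U=U_1\otimes\dots\otimes U_l.\tag{2}$$
This is an instance of (1) with $s=n$, in which the calibration vector lists all entries of the POVM. A fixed noise channel after the gates can be absorbed into the detector. Errors that depend on the gate are not covered.

Let $\pi(T)$ be the probability that a uniformly random computational basis state is misread at exactly the sites in $T\subseteq[l]$. Define the *gains*
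$$\xi_S=\sum_{T\subseteq[l]}\pi(T)\left(\frac{-1}{q-1}\right)^{|S\cap T|}.$$
The following is the qudit form of readout twirling [5, 6].

**Proposition 1 (Twirled readout).** Let $O=\bigotimes_jO_j$ be an observable with $O_j$ traceless for $j\in S$ and $O_j=I$ otherwise. One run of (2) with a suitably randomized $U$ gives an unbiased estimate of
$$y_O=\xi_S\operatorname{Tr}(O\rho).\tag{3}$$

*Proof.* Rotate each site to the eigenbasis of $O_j$. Apply independent random phases to its levels, followed by a uniformly random permutation of the levels. Measure, undo the permutations on the outcome, and output the corresponding eigenvalue of $O$.

The phases reduce the state to a mixture of basis states $z$. For each $z$, the set $T$ of misread sites has distribution $\pi$. Given $T$, the reported symbols at the sites $j\in T$ are independent and uniform among those different from $z_j$. Each site in $S\cap T$ therefore contributes a factor $-1/(q-1)$ to the mean. ∎

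From now on, $\xi=\xi_{[l]}$ denotes the full-weight gain. It is positive whenever $\pi(\emptyset)>1/q$. It is also positive if the sites are misread independently, each with probability below $1-1/q$.

The guarantee of Ref. [1] does not apply to (3). The block with $S=\{1\}$ annihilates every pure state whose first marginal is maximally mixed. The RIP constant is thus at least one, already for $s=r=1$.

## 3 Formal problem definition

Every matrix has an orthogonal decomposition $X=\sum_{S\subseteq[l]}X_S$. Here $X_S$ lies in the span of product operators that are traceless on each site of $S$ and equal to the identity elsewhere. Conjugation by product unitaries preserves these subspaces. We write
$$\mathcal F(X)=X_{[l]}$$
for the *full-weight part*. By Proposition 1, measuring $(q^2-1)^l$ product observables determines $\xi\mathcal F(\rho)$.

**Problem 2 (Blind tomography with local control).** Given the statistics (2), recover $\rho$ under the assumptions $\operatorname{rank}\rho\le r$ and $\xi>0$.

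Once $\rho$ is known, Schur orthogonality determines $(E_x)_S$ for every $S$ with $\rho_S\ne0$. The remaining components of the detector do not affect the data.

We write $\|\cdot\|_F$ for the Frobenius norm and $n_\pm(H)$ for the numbers of positive and negative eigenvalues of a Hermitian matrix $H$. We use two elementary facts throughout. Compression to a subspace does not increase $n_-$. If $X\ge0$ and $Z$ is Hermitian, then $n_-(X-Z)\le\operatorname{rank}Z$.

## 4 Algorithm

### 4.1 The obstruction at rank $q-1$

For a single site, the problem is elementary. The data give $\xi(\rho-I/q)$, and shifting the smallest eigenvalue to zero returns $\xi\rho$ whenever $\rho$ is singular. With many sites there are only $2^l-1$ unknown gains, so a parameter count suggests that ranks close to $d$ might be admissible. For uniform recovery, this is false.

**Theorem 3 (Impossibility).** Let $q\ge3$, $l\ge2$ and $0<p\le1/4$. There are states $\rho,\rho'$ of rank $q-1$ and detectors $\{E_x\},\{E_x'\}$ such that:

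1. both detectors are diagonal and misread each basis state with probability at most $2p$;
2. $\frac12\|\rho-\rho'\|_1=p/(24q)$;
3. $\operatorname{Tr}(E_xU\rho U^\dagger)=\operatorname{Tr}(E'_xU\rho'U^\dagger)$ for every $x$ and every product unitary $U$.

The proof is in Appendix A. Both detectors have positive gain, so Problem 2 has no solution for $r\ge q-1$. Neither adaptivity nor additional samples help. For fixed $q$, the unavoidable error is of the same order as the readout error itself.

### 4.2 Relaxing the blind tomography problem: trace minimization

The algorithm discards all data except the full-weight correlations. It absorbs their common gain into the variable $X=\xi\rho$, which makes the constraints convex.

> **Algorithm 1 (Full-weight trace minimization).**
>
> **Input:** a Hermitian estimate $Y$ of $\xi\mathcal F(\rho)$ and a tolerance $\eta\ge0$.
>
> 1. Find a minimizer $\hat X$ of $\operatorname{Tr}X$ subject to $X\ge0$ and $\|\mathcal F(X)-Y\|_F\le\eta$.
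> 2. Return $\hat\xi=\operatorname{Tr}\hat X$ and, if $\hat\xi>0$, the state $\hat\rho=\hat X/\hat\xi$.

This is a semidefinite program of size polynomial in $d$. It needs neither the rank nor an initial guess.

## 5 Recovery guarantees

Algorithm 1 succeeds at every rank that Theorem 3 leaves open.

**Theorem 4 (Recovery guarantee).** Let $q\ge3$, $\xi>0$ and $\operatorname{rank}\rho\le q-2$. If $\|Y-\xi\mathcal F(\rho)\|_F\le\eta$, then every minimizer in Algorithm 1 satisfies
$$\|\hat X-\xi\rho\|_F\le4d^3\eta.$$
In particular, $\eta=0$ gives $\hat\rho=\rho$ and $\hat\xi=\xi$.

The proof is in Appendix C. The theorem also covers states of approximately low rank. Apply it to the normalized truncation of $\rho$ to its $q-2$ largest eigenvalues, absorb the normalization into $\xi$, and count the discarded part towards $\eta$.

We have not optimized the factor $d^3$. For fixed $q$, some power of $d$ is necessary for this algorithm, since a pure product state has $\|\mathcal F(\rho)\|_F=(1-1/q)^{l/2}$. The assumption $q\ge3$ also matters. For two qubits, no method has an error linear in the data error, even for pure states (Appendix A).

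The estimate of the gain is robust to impurity without any dimensional factor. Let $\mu_r(\rho)$ be the sum of all but the $r$ largest eigenvalues of $\rho$.

**Theorem 5 (Calibration guarantee).** Let $q\ge2$, $\xi>0$ and $1\le r\le q-1$, and let $\rho$ be any state. For $Y=\xi\mathcal F(\rho)$ and $\eta=0$,
$$\bigl[1-(r+1)\mu_r(\rho)\bigr]\,\xi\;\le\;\hat\xi\;\le\;\xi.$$
For $r=q-1$, no method gives a narrower interval. For every $0\le\mu<1/q$, there are two experiments with identical statistics (2) and $\mu_{q-1}\le\mu$ whose gains are $1$ and $1-q\mu$.

For example, an unknown state with leading eigenvalue $0.99$ determines the gain to within two percent on any number of qubits. The dual statement concerns correlations alone.

**Corollary 6 (Perfect full-weight correlations).** Let $q\ge2$, and let $\mathcal V\subset(\mathbb C^q)^{\otimes l}$ be a subspace of dimension $1\le r\le q-1$. There is an observable $B=\mathcal F(B)$ with $-rI\le B\le I$ that acts as the identity on $\mathcal V$. In particular, every pure state is a $+1$ eigenvector of a full-weight observable of norm one.

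Algorithm 1 uses $(q^2-1)^l$ observables. For small rank, far fewer suffice. As in Ref. [1], we count observables, each now measured by the randomized procedure of Proposition 1.

Put $h=r+2\le q$ and $\gamma(t)=(1,t,\dots,t^{q-1})^T$. For real $t$, define the $h$-dimensional subspace
$$V_t=\operatorname{span}\{\gamma(t),\gamma'(t),\dots,\gamma^{(h-1)}(t)\}\subseteq\mathbb C^q.$$
For each $t=1,\dots,2q-1$, choose a basis of the traceless Hermitian operators supported on $V_t$. Let $\mathcal O$ be the union of these bases. Let $\Omega$ be the sum of the projectors onto these $2q-1$ subspaces.

**Theorem 7 (Compressed measurements).** Let $1\le r\le q-2$. The set $\mathcal O^{\otimes l}$ contains at most
$$(2h^2)^l\,d=d^{\,1+\log(2h^2)/\log q}$$
observables. For every $\xi>0$ and every state $\rho$ of rank at most $r$, the matrix $\xi\rho$ is the unique minimizer of $\operatorname{Tr}(\Omega^{\otimes l}X)$ subject to
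$$X\ge0,\qquad\operatorname{Tr}(OX)=\xi\operatorname{Tr}(O\rho)\quad\text{for all }O\in\mathcal O^{\otimes l}.$$

The proof is in Appendix D. For fixed $r$, the exponent tends to one as $q$ grows. It cannot be less than one, because pure states have $2d-2$ parameters. We prove no noise bound for this smaller set.

Finally, we drop both the outcome labels and the sign of the gain. Suppose that we know only $\operatorname{Tr}(EU\rho U^\dagger)$ for all product unitaries $U$ and one unknown effect $0\le E\le I$. The condition $\mathcal F(E)\ne0$ is necessary, since the states $(|0\dots0\rangle\pm|1\dots1\rangle)/\sqrt2$ differ only in their full-weight parts.

**Corollary 8 (A single unknown effect).** Let $q\ge3$. Exact data of this form determine every state of rank at most $r$, for every unknown $E$ with $\mathcal F(E)\ne0$, if and only if $r<q/2$. In that case, two calls to Algorithm 1 recover the state.

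## 6 Summary and outlook

With exact local control of $l\ge2$ sites of dimension $q\ge3$, low rank compensates for an unknown detector of positive gain precisely up to rank $q-2$. No sparsity or restricted isometry assumption is needed, and a convex program attains the threshold. Passing from one site to arbitrarily many costs exactly one unit of rank.

Our noise constant is too large for practical error bars. It remains open to find its correct exponent and to prove stability with few observables. The threshold also concerns the worst case, and we have not determined how far it rises for typical states.

## Appendix A: Indistinguishable experiments

*Proof of Theorem 3.* It suffices to treat $l=2$. Further sites can be prepared in $|0\rangle$ and read out ideally.

For $0<t<1$, define the state of rank $q-1$
$$\rho_t=\frac1{q-1}\sum_{i=1}^{q-1}|v_i\rangle\langle v_i|,\qquad|v_i\rangle=\sqrt t\,|0,i\rangle+\sqrt{1-t}\,|i,0\rangle.$$
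With $\Pi=|0\rangle\langle0|$, we have
$$\rho_t-\rho_{1-t}=\frac{2t-1}{q-1}\,(\Pi\otimes I-I\otimes\Pi).\tag{4}$$
Set $u=p/(48q)$, $t=\frac12+u$, $\rho=\rho_t$ and $\rho'=\rho_{1-t}$. By (4), the trace distance is $2u$ and the full-weight parts agree.

The first marginal of $\rho_t$ is
$$\frac Iq+\frac{qt-1}{q-1}\left(\Pi-\frac Iq\right),$$
and the second is obtained by replacing $t$ with $1-t$. Hence $\rho'_S=c_S\rho_S$, where
$$c_\emptyset=c_{\{1,2\}}=1,\quad c_{\{1\}}=\lambda,\quad c_{\{2\}}=\lambda^{-1},\quad\lambda=\frac{q/2-1-qu}{q/2-1+qu}.$$
Since $q/2-1\ge q/6$ and $u\le1/12$, both $|\lambda-1|$ and $|\lambda^{-1}-1|$ are at most $24u$.

Define the diagonal matrices
$$E'_x=(1-p)|x\rangle\langle x|+\frac p{q^2}I,\qquad E_x=\sum_Sc_S(E'_x)_S.$$
Both families sum to $I$. The two single-site components of $E'_x$ have operator norm at most $1/q$, so
$$\|E_x-E'_x\|\le48u/q=p/q^2.$$
Thus $E_x\ge0$. Under either detector, each wrong outcome has probability at most $2p/q^2$. Finally,
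$$\operatorname{Tr}(E_xU\rho U^\dagger)=\sum_Sc_S\operatorname{Tr}\bigl((E'_x)_SU\rho_SU^\dagger\bigr)=\operatorname{Tr}(E'_xU\rho'U^\dagger).\qquad∎$$

*Failure of linear stability for two qubits.* In Pauli notation, consider the pure states
$$\sigma_a=\tfrac14\bigl[II+a(ZI+IZ)+ZZ+\sqrt{1-a^2}\,(XX-YY)\bigr].$$
Measure $\sigma_{2\varepsilon}$ with a detector that adds the flip patterns $00,01,10,11$ with probabilities $\frac12,\frac18,\frac18,\frac14$. Measure $\sigma_\varepsilon$ with probabilities $\frac58,\frac18,\frac18,\frac18$. The single-site gains are $\frac14$ and $\frac12$, respectively, and both full-weight gains are $\frac12$.

Only the term $XX-YY$ distinguishes the two experiments. Their statistics differ by $O(\varepsilon^2)$ for all product unitaries, whereas $\|\sigma_{2\varepsilon}-\sigma_\varepsilon\|_F\ge\varepsilon/\sqrt2$.

## Appendix B: Equalizing bases and a trace inequality

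**Lemma 9 (Equalizing basis).** For any Hermitian matrices $H_1,\dots,H_k$ on $\mathbb C^k$, there is an orthonormal basis $e_1,\dots,e_k$ with
$$\langle e_i|H_i|e_i\rangle=\operatorname{Tr}H_i/k\qquad\text{for all }i.$$

*Proof.* We may assume that all $H_i$ are traceless. For an orthonormal basis, put $M_{ij}=\langle e_j|H_i|e_j\rangle$ and $x_i=M_{ii}$. Then $\sum_jM_{ij}=0$. By compactness, some basis minimizes $\|x\|_2$. We start from that basis and fix $0<\delta<1$.

We first define a move on a pair $i\ne j$. Up to phases, the orthonormal bases of $\operatorname{span}\{e_i,e_j\}$ correspond to unit Bloch vectors $b\in\mathbb R^3$. As functions of $b$,
$$x_i=c_i+g_i\cdot b,\qquad x_j=c_j+g_j\cdot b,$$
where $g_i,g_j\in\mathbb R^3$, $c_i=(M_{ii}+M_{ij})/2$ and $c_j=(M_{jj}+M_{ji})/2$.

Choose a unit vector $\nu$ orthogonal to $g_i$ and $g_j$, with $\nu\cdot b\ge0$. Replace the current $b$ by
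$$b'=(1-\delta)b+t\nu,$$
where $t\ge0$ makes $b'$ a unit vector. Then $t^2\le1-(1-\delta)^2\le2\delta$, so the two basis projectors change by $O(\sqrt\delta)$. The effect on $x$ is exactly
$$x_i\mapsto x_i+\tfrac\delta2(M_{ij}-M_{ii}),\qquad x_j\mapsto x_j+\tfrac\delta2(M_{ji}-M_{jj}),$$
and the other coordinates are unchanged.

Perform this move once for each unordered pair, in any order. Throughout, every $M_{ij}$ stays within $O(\sqrt\delta)$ of its initial value. The implied constants depend only on $k$ and the matrices $H_i$. In terms of the initial values, the final vector is
$$x_i'=x_i+\frac\delta2\sum_{j\ne i}(M_{ij}-M_{ii})+O(\delta^{3/2})=\Bigl(1-\frac{k\delta}2\Bigr)x_i+O(\delta^{3/2}).$$
If $x\ne0$, then $\|x'\|_2<\|x\|_2$ for small $\delta$, contradicting minimality. ∎

**Lemma 10 (Equalizing product vectors).** Let $G_1,\dots,G_k$ be Hermitian on $(\mathbb C^k)^{\otimes l}$. Each site $j$ has an orthonormal basis $e_1^{(j)},\dots,e_k^{(j)}$ such that the vectors $a_i=\bigotimes_je_i^{(j)}$ satisfy
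$$\langle a_i|G_i|a_i\rangle=\operatorname{Tr}G_i/k^l.$$

*Proof.* Apply Lemma 9 to the partial traces $\operatorname{Tr}_{2,\dots,l}G_i$ to obtain the basis of the first site. The operators $\langle e_i^{(1)}|G_i|e_i^{(1)}\rangle$ on the remaining sites are Hermitian and have traces $\operatorname{Tr}G_i/k$. The claim follows by induction on $l$. ∎

**Lemma 11 (Trace inequality).** Let $k\le q$. Let $H$ and $R\ge0$ be Hermitian matrices on $(\mathbb C^q)^{\otimes l}$ with $n_-(H+R)<k$. For every product $P=\bigotimes_jP_j$ of rank-$k$ projectors,
$$k^{-l}\operatorname{Tr}[(H+kR)P]\ge-\|\mathcal F(H)\|_F.\tag{5}$$
In particular, if $\mathcal F(H)=0$, then
$$\operatorname{Tr}H+k\operatorname{Tr}R\ge0.\tag{6}$$

*Proof.* Let $g$ be the left-hand side of (5). Apply Lemma 10 with every $G_i$ equal to the compression of $H+kR$ to the range of $P$. Let $T$ be the isometry with columns $a_1,\dots,a_k$. Every diagonal entry of $T^\dagger(H+kR)T$ equals $g$.

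For $i\ne i'$, the vectors $a_i$ and $a_{i'}$ are orthogonal on every site. The operators $|a_i\rangle\langle a_{i'}|$ are therefore products of traceless operators, and they are orthonormal. By Bessel's inequality, the off-diagonal part of $T^\dagger HT$ has Frobenius norm at most $\|\mathcal F(H)\|_F$.

By Cauchy–Schwarz, a positive semidefinite $k\times k$ matrix is bounded above by $k$ times its diagonal part. Applying this to $T^\dagger RT$ gives
$$T^\dagger(H+R)T\le\bigl(g+\|\mathcal F(H)\|_F\bigr)I.$$
The left-hand side is not negative definite, because $n_-(H+R)<k$. This proves (5). Averaging over independent Haar-random $P_j$ gives (6). ∎

## Appendix C: Recovery proofs

**Lemma 12 (Null space property).** Let $q\ge3$. If $H$ is Hermitian with $n_-(H)\le q-2$ and $\operatorname{Tr}H\le0$, then
$$\|H\|_F\le2d^3\|\mathcal F(H)\|_F.$$

*Proof.* For a unit vector $v\in\mathbb C^q$, put
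$$\Sigma_v=\frac{I-|v\rangle\langle v|}{q-1},\qquad D_v=q^2I-q(q^2-1)|v\rangle\langle v|.$$
Let $v_1,\dots,v_l$ be independent and Haar-random, and set $f=\operatorname{Tr}\bigl(H\bigotimes_j\Sigma_{v_j}\bigr)$.

Inequality (5) with $k=q-1$ and $R=0$ gives $f\ge-\|\mathcal F(H)\|_F$. Also $\mathbb Ef=\operatorname{Tr}H/d\le0$. Hence
$$\mathbb E|f|=\mathbb Ef+2\,\mathbb E\max\{-f,0\}\le2\|\mathcal F(H)\|_F.\tag{7}$$

On one site, every matrix $A$ satisfies $A=\mathbb E[\operatorname{Tr}(A\Sigma_v)D_v]$. For $A=I$, this follows from $\mathbb ED_v=I$. For traceless $A$, it follows from $\mathbb E\langle v|A|v\rangle=0$ and
$$\mathbb E\bigl[\langle v|A|v\rangle\,|v\rangle\langle v|\bigr]=\frac A{q(q+1)}.$$
Taking tensor products gives $H=\mathbb E\bigl[f\bigotimes_jD_{v_j}\bigr]$. Moreover,
$$\|D_v\|_F^2=(q-1)q^4+(q^3-q^2-q)^2\le q^6.$$
Thus $\|H\|_F\le d^3\,\mathbb E|f|$, and (7) completes the proof. ∎

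*Proof of Theorem 4.* The matrix $\xi\rho$ is feasible. Therefore $H=\hat X-\xi\rho$ satisfies $\operatorname{Tr}H\le0$ and $\|\mathcal F(H)\|_F\le2\eta$. Since $\hat X\ge0$, it also satisfies $n_-(H)\le q-2$. Apply Lemma 12. ∎

*Proof of Theorem 5.* Feasibility of $\xi\rho$ gives $\hat\xi\le\xi$. Let $\rho_r$ be the truncation of $\rho$ to its $r$ largest eigenvalues. Put $H=\hat X-\xi\rho$ and $R=\xi(\rho-\rho_r)$. Then $\mathcal F(H)=0$, and $H+R=\hat X-\xi\rho_r$ has at most $r$ negative eigenvalues. Inequality (6) with $k=r+1$ is the claimed lower bound.

For sharpness, start from $|0\dots0\rangle$ and an ideal detector. Just before detection, apply the channel
$$A\mapsto(1-q\mu)A+\mu\operatorname{Tr}(A)I$$
to the first site. Regarded as part of the detector, it gives gain $1-q\mu$ and a pure state. It commutes with all product unitaries, so it can equally be regarded as part of the preparation. That gives gain one and $\mu_{q-1}=\mu$. ∎

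*Proof of Corollary 6.* Let $Q$ project onto $\mathcal V^\perp$. We seek $Z$ with $0\le Z\le(r+1)Q$ such that $B=I-Z$ has full weight.

Suppose there is none. Separate the compact convex set $\{0\le Z\le(r+1)Q\}$ from the affine space of Hermitian $Z$ for which $I-Z$ has full weight. This gives a Hermitian $H$ with $\mathcal F(H)=0$ and
$$\operatorname{Tr}H<\min_{0\le Z\le(r+1)Q}\operatorname{Tr}(HZ)=-(r+1)\operatorname{Tr}R,$$
where $R\ge0$ is the negative part of $QHQ$. But $Q(H+R)Q\ge0$, so $n_-(H+R)\le r$. This contradicts (6). ∎

*Proof of Corollary 8.* Applying (6) with $H=-X$, $R=0$ and $k=q$ shows that
$$X\ge0,\quad X\ne0,\quad\mathcal F(X)=0\quad\Longrightarrow\quad\operatorname{rank}X\ge q.\tag{8}$$
The subspaces indexed by $S$ carry inequivalent irreducible representations of the group of product unitaries. For a full-weight observable $B$, Schur orthogonality gives
$$\int\operatorname{Tr}(EU\rho U^\dagger)\,U^\dagger BU\,dU=\frac{\operatorname{Tr}(EB)}{(q^2-1)^l}\,\mathcal F(\rho).$$

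Let $r<q/2$, which implies $r\le q-2$. By (8), $\mathcal F(\rho)\ne0$. Letting $B$ run through a basis therefore yields a nonzero matrix $Y=c\mathcal F(\rho)$, with $c$ real and unknown.

Run Algorithm 1 with $\eta=0$ on $Y$ and on $-Y$. For the correct sign, the minimizer is $|c|\rho$, of rank less than $q/2$. For the other sign, every feasible $X$ satisfies $\mathcal F(X+|c|\rho)=0$, so (8) gives $\operatorname{rank}X>q/2$. The rank identifies the correct output.

Conversely, let $P$ be a projector of rank $\lceil q/2\rceil$ on the first site, and let $\psi$ be a pure state of the others. The states
$$\rho=\frac P{\operatorname{Tr}P}\otimes\psi,\qquad\rho'=\frac{I-P}{\operatorname{Tr}(I-P)}\otimes\psi$$
have rank at most $\lceil q/2\rceil$ and satisfy $\mathcal F(\rho')=c\mathcal F(\rho)$ for some $c<0$. For a sufficiently small full-weight observable $B\ne0$, the effects $E=I/2+cB$ and $E'=I/2+B$ give identical data on $\rho$ and $\rho'$, respectively. ∎

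## Appendix D: Guarantee for compressed measurements

**Lemma 13 (One site).** Let $A$ be Hermitian on $\mathbb C^q$ with $n_-(A)<h$. If its compression to $V_t$ vanishes for $t=1,\dots,2q-1$, then $A=0$.

*Proof.* For $0\le a,b<h$, the polynomial $\gamma^{(a)}(t)^TA\gamma^{(b)}(t)$ has degree at most $2q-2$ and vanishes at $2q-1$ points. The compression therefore vanishes for every real $t$.

Suppose that $g=\operatorname{rank}A\ge1$. The curve $A\gamma(t)$ spans the range of $A$. Its coordinates in a basis of that range are $g$ linearly independent polynomials, so their Wronskian is nonzero at some real $t$. For this $t$, there is a subspace $W\subseteq V_t$ of dimension $\min\{h,g\}$ on which $A$ is injective.

Every $w\in W$ satisfies $\langle w|A|w\rangle=0$. If $w$ has no component in the negative eigenspace of $A$, this forces $Aw=0$ and hence $w=0$. Thus $n_-(A)\ge\dim W$, and likewise $n_+(A)\ge\dim W$. Since $n_-(A)<h$, we must have $\dim W=g$. Then $g=n_+(A)+n_-(A)\ge2g$, a contradiction. ∎

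*Proof of Theorem 7.* The count follows from $|\mathcal O|\le(2q-1)(h^2-1)\le2h^2q$.

Let $X$ be feasible, with objective value no larger than that of $\xi\rho$. Put $H=X-\xi\rho$, so that $n_-(H)\le h-2$. For $\mathbf t\in\{1,\dots,2q-1\}^l$, let $H_{\mathbf t}$ be the compression of $H$ to $V_{t_1}\otimes\dots\otimes V_{t_l}$.

Regard $H_{\mathbf t}$ as an operator on $l$ sites of dimension $h$. The constraints say that its full-weight part vanishes. By Lemma 12 with $h$ in place of $q$, either $H_{\mathbf t}=0$ or $\operatorname{Tr}H_{\mathbf t}>0$. Since
$$\sum_{\mathbf t}\operatorname{Tr}H_{\mathbf t}=\operatorname{Tr}(\Omega^{\otimes l}H)\le0,$$
every $H_{\mathbf t}$ vanishes.

We now show by induction on $j$ that $\langle a|H|a\rangle=0$ for all product vectors $a$ whose first $j$ factors are arbitrary and whose other factors lie in $V_1\cup\dots\cup V_{2q-1}$. We have just proved the case $j=0$.

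For the induction step, fix all factors except the one at site $j+1$. Contracting $H$ with them gives a Hermitian matrix $A$ on that site with $n_-(A)\le h-2$. By the induction hypothesis, its quadratic form vanishes on each of $V_1,\dots,V_{2q-1}$. Lemma 13 gives $A=0$, which completes the step.

At $j=l$, the quadratic form of $H$ vanishes on all product vectors. Their projectors span the Hermitian matrices, so $H=0$. ∎
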